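# Concealing a Sparse Core: A Sharp Threshold for Masks That Preserve the Thresholded Support

Claude

*Autonomous unpublished manuscript*

**Abstract**—An orthogonal mask that commutes with soft-thresholding is a signed permutation, so it exposes every magnitude in a sparse core. We ask how far from orthogonal a support-preserving mask must be before it hides them. For cores with $k$ nonzero magnitudes in $[1,2^b]$, the critical condition number is $k^{b/2}$. Above this exponent, a random scaled permutation with suitably dependent gains is differentially private against replacement of the *entire* core, and the key holder recovers the core exactly (Thm. 2). Below it, no such mask achieves $\delta\to0$, even with $\varepsilon=o(\log k)$ (Thm. 1). Independent gains need a condition number exponential in $\sqrt k$. In additive terms, noise of width $R$ followed by a shuffle can hide $4^{(1-o(1))R}$ numbers from $[0,1]$, and the base $4$ is optimal. On zero-padded cores the mask can be made exactly orthogonal, and the critical dimension is then $k^{1+b}$ (Thm. 3, Prop. 2). The lower bound iterates a harmonic-measure inequality. The construction draws the cumulant generating function of the noise at random.

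**Index Terms**—Differential privacy, masking, soft-thresholding, sparse tensor cores, shuffling, bounded noise, saddle-point approximation.

## I. INTRODUCTION

Masked factorization lets a service provider compute on data it cannot read. The parties apply a secret orthogonal matrix, the provider runs a rotation-equivariant routine, and the parties undo the rotation [2], [3]. Sparse models resist this pattern because thresholding singles out a basis. Faes and Amir Haeri [1, Thm. 1] made the conflict precise for block-term regression: an orthogonal matrix that commutes with soft-thresholding is a signed permutation. They conclude that an orthogonal mask cannot hide the values of a core while keeping its support.

Signed permutations lie at one end of a scale. A permutation with unequal gains also preserves supports, and it does disguise the values. It pays in conditioning: if the gains go down to $1/\Lambda$, the margin available for thresholding shrinks by a factor $\Lambda$. The theorem of [1] concerns $\Lambda=1$. *How large must $\Lambda$ be before the provider learns essentially nothing about the magnitudes?*

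Taking logarithms gives an elementary problem. We hold $k$ numbers in $[0,1]$, add noise confined to an interval of length $R$, and shuffle. The result must have nearly the same law even if all $k$ numbers change. Standard mechanisms need $R$ of order $\sqrt k$. We show that the right answer is $\log_4k$. We know of no earlier treatment of this problem.

*a) Contributions:*

1. **A quantitative no-go** (Thm. 1). Every $(\varepsilon,\delta)$-private scheme satisfies $(1-\delta)\ln k\le R\ln4+\varepsilon+O(\ln\ln k)$, whatever the joint law of the noise.
2. **A matching mask** (Thm. 2, Cor. 1). Once $R\ge(1+\eta)\log_4k$, hiding $k$ numbers requires the same width as hiding one, up to a constant depending on $\eta$. Both the dependence and the shuffle are needed (Prop. 1).
3. **An orthogonal instantiation** (Thm. 3, Prop. 2). On zero-padded sparse cores, an orthogonal mask can preserve the thresholded support and conceal everything except the norm and the sparsity level. We determine the exponent of the dimension this requires.

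## II. RELATED WORK

*a) Masks that respect coordinates.* The closest result is the no-go theorem of [1]. Scaled permutations are a familiar disguise in private linear programming, where positivity constraints force them [4]. Their leakage has been estimated for particular protocols [5], and such protocols have been attacked [6]. Noisy permuted outputs have also been broken by repeated queries in private inference [7]. These works study specific schemes. We optimize over all joint laws of the gains, for a key used once.

*b) Bounded noise and shuffling.* Truncated Laplace noise hides one number with width of order $\varepsilon^{-1}\ln(1+\varepsilon/\delta)$ [8]. For $k$ numbers that may all change, Dagan and Kur [9] obtain width $O(\sqrt k)$ at fixed $(\varepsilon,\delta)$. Amplification by shuffling [10] protects against a change in one record. With independent noise it cannot beat $\sqrt k$ in our setting (Prop. 1). Drawing the noise *level* at random is used in [11] to blur a Bernoulli parameter. We extend that idea to all cumulants at once. Table I compares the costs.

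**TABLE I.** Cost of hiding $k$ magnitudes in $[1,2^b]$, for fixed $\varepsilon$ and $\delta$ tending slowly to zero.

| | noise width $R$ | condition number |
|---|---|---|
| Signed permutation [1] | $0$ (hides no magnitude) | $1$ |
| Any gains, no shuffle (e.g., [9]) | $\Omega(\sqrt k)$ | $2^{\Omega(b\sqrt k)}$ |
| Independent gains, shuffled | $\Omega(\sqrt k)$ | $2^{\Omega(b\sqrt k)}$ |
| This work (optimal) | $(1+o(1))\log_4k$ | $k^{(1/2+o(1))b}$ |

*c) Analytic tools.* Han and Niles-Weed [12] show that shuffled independent observations are close to an i.i.d. sample in $\chi^2$-divergence. Lemma 6 uses their expansion and a cruder form of their Maclaurin-type inequality. It adds the higher moments needed for small $\delta$. Subharmonicity is an established source of bounds in population recovery and trace reconstruction [13], [14]. Lemma 3 is a uniform saddle-point estimate in the manner of Daniels [15].

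## III. SETUP

*a) Cores and masks.* We treat a core as a vector in $\mathbb R^d$.

**Assumption 1.** *(i) The core lies in the set $\Sigma$ of vectors with exactly $k$ nonzero entries, each of magnitude in $[1,\kappa]$, where $\kappa=2^b>1$. (ii) The parameters $d,k,\kappa$ are public. (iii) The key is secret, independent of the core, and used once.*

A *mask of distortion $\Lambda$* is a random $d\times d$ matrix $\mathbf M$ that preserves the number of nonzero entries of every vector and has singular values in $[1/\Lambda,1]$. Each column of such a matrix has one nonzero entry. Hence $\mathbf M$ is a signed permutation times a diagonal matrix of *gains* $D_i\in[1/\Lambda,1]$.

For $\tau<1/\Lambda$, the vector $\mathrm{soft}_\tau(\mathbf M\mathbf z)$ has the support of $\mathbf z$, relabeled. The key holder recovers each value by undoing the shrinkage, the sign and the gain.

*b) Privacy.* For laws $P,Q$, or random variables with those laws, put
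$$\Delta_\varepsilon(P,Q)=\sup_A\max\{P(A)-e^\varepsilon Q(A),\;Q(A)-e^\varepsilon P(A)\}.$$

**Definition 1.** *A mask is $(\varepsilon,\delta)$-private if $\Delta_\varepsilon(\mathbf M\mathbf z,\mathbf M\mathbf z')\le\delta$ for all $\mathbf z,\mathbf z'\in\Sigma$.*

As in the party-level definition of [1], the whole input may be replaced.

A *pad of width $R$* is a random vector $\mathbf W\in\mathbb R^k$ whose coordinates lie in a fixed interval of length $R$. Its *view* of $\mathbf x\in[0,1]^k$ is the multiset $V(\mathbf x)=\{x_i+W_i:i\le k\}$. Equivalently, the view lists these numbers in uniformly random order. The pad is $(\varepsilon,\delta)$-private if $\Delta_\varepsilon(V(\mathbf x),V(\mathbf x'))\le\delta$ for all $\mathbf x,\mathbf x'\in[0,1]^k$.

**Lemma 1** (Masks and pads). *Let $R=\log_\kappa\Lambda$. A private mask of distortion $\Lambda$ gives a private pad of width $R$. A private pad of width $R$ with conditionally i.i.d. coordinates gives a private mask of distortion $\Lambda$, for every $d\ge k$. Both reductions preserve $(\varepsilon,\delta)$.*

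*Proof.* Given a mask, set $W_i=\log_\kappa D_i$ and $z_i=\kappa^{x_i}$ for $i\le k$, with the other entries of $\mathbf z$ zero. Then $V(\mathbf x)$ is a function of $\mathbf M\mathbf z$.

Conversely, translate the pad into $[-R,0]$ and draw $d$ coordinates from the same conditional law. Set $D_i=\kappa^{W_i}$ and apply a uniform signed permutation. Let $\mathbf x$ list the base-$\kappa$ logarithms of the nonzero magnitudes of $\mathbf z$. Then $\mathbf M\mathbf z$ can be simulated from $V(\mathbf x)$ by exponentiating and assigning uniform positions and signs. ∎

*c) Preliminaries.* The quantity $\Delta_\varepsilon$ is jointly convex and does not increase under post-processing. It is at most the total variation distance $\Delta_0$, and
$$\Delta_{\varepsilon+\varepsilon'}(P,P'')\le e^{\varepsilon+\varepsilon'}\big(\Delta_\varepsilon(P,P')+\Delta_{\varepsilon'}(P',P'')\big).\tag{1}$$
For densities, $\Delta_0(p^{\otimes k},q^{\otimes k})\le\sqrt k\,\|\sqrt p-\sqrt q\|_2$. We also use three classical results.

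- *Hirschman's lemma* [16, Ch. V]. Let $T$ be entire, of exponential type, and real on $\mathbb R$. Let $Z$ have density $\frac1{2\pi}\operatorname{sech}(t/2)$. Then $\ln|T(s)|\le\mathbb E\ln|T(s+Z+i\pi)|$ for real $s$.
- *Banach's theorem* [17]. A symmetric multilinear form $\Phi$ on a Euclidean space has norm $\sup_{\|u\|=1}|\Phi(u,\dots,u)|$.
- *Hypercontractivity* [18, Ch. 5]. A polynomial $F$ of degree $\ell$ in independent standard Gaussians satisfies $\|F\|_q\le(q-1)^{\ell/2}\|F\|_2$ for $q\ge2$.

## IV. THE NO-GO BELOW THE THRESHOLD

For a multiset $y$ of $k$ reals, define
$$T_y(\zeta)=\sum_je^{\zeta y_j},\qquad Q_y(s)=\frac{|T_y(s+i\pi)|^2}{T_y(2s)}\quad(s\in\mathbb R).$$
The statistic $Q_y(s)$ is invariant under translation of $y$. It is at most $k$ by Cauchy–Schwarz. For each $s$, a suitable random input makes it small whatever the pad. A private pad must therefore keep it small on constant inputs too. The next lemma shows that a short interval leaves no room for this.

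**Lemma 2** (Crowded multisets). *There is a probability measure $\nu$ on $\mathbb R$ such that every multiset $y$ of $k$ points in an interval of length $R$ satisfies*
$$\ln k\le R\ln4+\int\ln^+Q_y(s)\,d\nu(s).\tag{2}$$
*Moreover, $\int\min(|s|,L)\,d\nu\le2\ln L+3$ for all $L\ge1$.*

*Proof.* Translate $y$ into $[-R/2,R/2]$ and put $u(s)=\ln T_y(s)$. Then $|u(s)-\ln k|\le R|s|/2$. Hirschman's lemma and the definition of $Q_y$ give
$$u(s)\le\tfrac12\mathbb E\ln^+Q_y(s+Z)+\tfrac12\mathbb E\,u\big(2(s+Z)\big).$$
Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and let $Y_j=\sum_{i\le j}2^{1-i}Z_i$. Iterating $J$ times from $s=0$ gives
$$\ln k\le\sum_{j=1}^J2^{-j}\,\mathbb E\ln^+Q_y(2^{j-1}Y_j)+2^{-J}\,\mathbb E\,u(2^JY_J).\tag{3}$$

The characteristic function of $Z$ is $\operatorname{sech}(\pi\omega)$. That of $Y_\infty$ is therefore
$$\prod_{i\ge0}\operatorname{sech}(\pi\omega2^{-i})=\frac{2\pi\omega}{\sinh(2\pi\omega)}.$$
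This is the logistic law of scale $2$, whose mean absolute value is $4\ln2$. By Jensen's inequality, $\mathbb E|Y_j|\le4\ln2$ for every $j$.

The last term of (3) is thus at most $2^{-J}\ln k+R\ln4$. Letting $J\to\infty$ proves (2) with $\nu=\sum_{j\ge1}2^{-j}\,\mathrm{Law}(2^{j-1}Y_j)$. Finally,
$$\int\min(|s|,L)\,d\nu\le\sum_{j\ge1}\min(\ln4,\,2^{-j}L)\le\lceil\log_2L\rceil\ln4+1\le2\ln L+3.\qquad∎$$

**Theorem 1** (Lower bound). *Let $\varepsilon\ge0$ and $k\ge3$. Every $(\varepsilon,\delta)$-private pad of width $R$ satisfies*

*(a)* $\delta\ge e^{-\varepsilon R}/(R+1)$;

*(b)* $(1-\delta)\ln k\le R\ln4+\varepsilon+2\ln\ln k+4$.

*Part (b) needs only that each $\mathbf x\in\{0,1\}^k$ has some constant vector $\mathbf x'$ with $\Delta_\varepsilon(V(\mathbf x),V(\mathbf x'))\le\delta$.*

*Proof.* (a) Place the pad in $[0,R]$ and let $F$ be the distribution function of $\min_iW_i$. Comparing the inputs $\mathbf 0$ and $\mathbf 1$ gives $F(t)\le e^\varepsilon F(t-1)+\delta$. Iterating,
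$$1=F(R)\le\delta\sum_{j=0}^{\lfloor R\rfloor}e^{j\varepsilon}\le\delta(R+1)e^{\varepsilon R}.$$

(b) Fix $s$ and put $\zeta=s+i\pi$. Independently of the pad, draw i.i.d. $x_j\in\{0,1\}$ with $\Pr[x_j=1]=1/(1+e^s)$. Then $\mathbb Ee^{\zeta x_j}=0$ and $\mathbb E|e^{\zeta x_j}|^2=e^s$. For fixed $\mathbf W$,
$$\mathbb E_{\mathbf x}|T_{V(\mathbf x)}(\zeta)|^2=e^s\,T_{\mathbf W}(2s),\qquad T_{V(\mathbf x)}(2s)\ge\min(1,e^{2s})\,T_{\mathbf W}(2s).$$
Hence $\mathbb E\,Q_{V(\mathbf x)}(s)\le e^{|s|}$.

On any constant input the statistic equals $Q_{\mathbf W}(s)$. Apply the privacy hypothesis to each $\mathbf x$, average over $\mathbf x$, and use Markov's inequality:
$$\Pr[Q_{\mathbf W}(s)\ge e^t]\le\delta+\min(1,e^{\varepsilon+|s|-t}).\tag{4}$$
Integrating over $0\le t\le\ln k$ gives
$$\mathbb E\ln^+Q_{\mathbf W}(s)\le\delta\ln k+\varepsilon+1+\min(|s|,\ln k).$$
Now take expectations in (2) with $y=\mathbf W$, and use the last assertion of Lemma 2 with $L=\ln k$. ∎

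## V. A MASK ABOVE THE THRESHOLD

**Theorem 2** (Construction). *For every $\eta>0$ there are $C,c>0$ with the following property. If $k\ge2$, $R\ge(1+\eta)\log_4k$ and $0\le\varepsilon\le1$, then some pad of width $R$ with conditionally i.i.d. coordinates is $(\varepsilon,\delta)$-private with*
$$\delta\le\frac CR\,e^{-c\varepsilon R}.$$

Let $\mu$ be the empirical law of the input. Adding noise of density $p$ and shuffling produces roughly an i.i.d. sample from $p*\mu$. Convolution adds cumulant generating functions. We therefore draw the cumulant generating function of $p$ from a law that is nearly invariant under translation.

The Laplace transform of $\mu$ may vanish once $|\operatorname{Im}\zeta|\ge\pi$, which is the fact behind Theorem 1. So we build $p$ from the strip $|\operatorname{Im}\zeta|\le\pi$ alone, and show that $k$ samples cannot detect the truncation.

*a) The base profile.* Let $f(\zeta)=\ln\cosh(\zeta/4)$, which is analytic for $|\operatorname{Im}\zeta|<2\pi$. For $|v|<1/4$, let $s(v)$ solve $f'(s)=v$, and put $I(v)=vs(v)-f(s(v))$. This is the rate function of a fair $\pm\frac14$ variable. It increases to $\ln2$ as $|v|\uparrow1/4$.

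For real $t$ we have $|\cosh((t\pm i\pi)/4)|^2=\frac12\cosh(t/2)$, so
$$\operatorname{Re}f(t\pm i\pi)-tv=\tfrac12\big(f(2t)-2tv-\ln2\big).\tag{5}$$
This expression is convex in $t$. Its minimum is $-\frac12(I(v)+\ln2)$, attained at $t=s(v)/2$. We put $\zeta_\pm(v)=s(v)/2\pm i\pi$.

Choose $\theta\in(\frac12,1)$ and $v_0\in(0,\frac14)$ so that
$$\eta_0:=I(v_0)-\frac{\ln2}{\theta(1+\eta)}>0.$$
Rescale the inputs to $[-\theta/2,\theta/2]$ and set $n=2\theta R$. The pad will lie in $[-nv_0,nv_0]$, which has less than the permitted length $\theta R$.

Let $\Omega=\{|\operatorname{Im}\zeta|<\pi/\theta\}$ and $J=[-s(v_0)-1,\,s(v_0)+1]$. Fix a compact rectangle $K\subset\Omega$ whose interior contains $J+i[-\pi,\pi]$. Let $\mathcal A$ be the class of functions $g$ that are analytic on $\Omega$, real on $\mathbb R$, and satisfy $g(0)=0$ and $\sup_K|g|\le\alpha$. Here $\alpha\le\eta_0/6$ is a small constant, fixed in Lemma 3.

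Write $r_n=e^{-n(I(v_0)-3\alpha)}$. The hypothesis on $R$ says that $\ln k\le n(I(v_0)-\eta_0)$, so
$$k\,r_n\le e^{-\eta_0n/2}.\tag{6}$$
Constants in this construction depend only on $\eta$. We may assume that $n$ is large, since otherwise Theorem 2 is trivial for large $C$.

*b) The noise densities.* For $g\in\mathcal A$, let $f_g=f+g$ and define
$$\phi_g(y)=\frac1{2\pi i}\int_{\zeta_-(y/n)}^{\zeta_+(y/n)}e^{nf_g(\zeta)-\zeta y}\,d\zeta\qquad(|y|\le nv_0).\tag{7}$$
Set $\phi_g=0$ elsewhere. The integral does not depend on the path in $\Omega$, and it is real by conjugation symmetry.

**Lemma 3** (Saddle point). *If $\alpha$ is small enough, the following holds uniformly over $g\in\mathcal A$ and $|v|\le v_0$. We have $c\le f_g''\le C$ on $J$, and $f_g'(s)=v$ has a unique root $s_g(v)\in J$. With $I_g(v)=vs_g(v)-f_g(s_g(v))$,*
$$\phi_g(nv)=\frac{e^{-nI_g(v)}}{\sqrt{2\pi nf_g''(s_g(v))}}\,\big(1+O(n^{-1/2})\big).\tag{8}$$
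*Moreover, $|I_g-I|\le\alpha$, and $v_g:=g'(0)$ satisfies $|v_g|\le v_0/2$.*

The proof is in the Appendix. We have $I_g'=s_g$ and $c\le I_g''\le C$, and both $I_g$ and $s_g$ vanish at $v_g$. So (8) shows that $\phi_g$ is positive on $[-nv_0,nv_0]$, with integral between two positive constants. Let $p_g$ be its normalization, and let $\mathcal Y=[-nv_0+1,\,nv_0-1]$. For $y=nv\in\mathcal Y$ and $|x|\le\frac12$, (8) gives
$$\begin{gathered}p_g(y)\le Cn^{-1/2}e^{-cn(v-v_g)^2},\qquad|s_g(v)|\le C|v-v_g|,\\ p_g(y-x)=p_g(y)\,e^{xs_g(v)}\big(1+O(n^{-1/2})\big).\end{gathered}\tag{9}$$
Since $I(v_0-2/n)=I(v_0)-O(1/n)$, it also gives
$$\int_{\mathcal Y^c}\phi_g(y-x)\,dy\le Cr_n.\tag{10}$$

Let $\mu$ be a probability measure on $[-\theta/2,\theta/2]$. For $\zeta\in\Omega$, each $e^{\zeta x}$ with $|x|\le\theta/2$ has positive real part. Hence $\chi_\mu(\zeta)=\ln\int e^{\zeta x}d\mu(x)$ is analytic on $\Omega$, and $|\operatorname{Im}\chi_\mu|<\pi/2$.

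**Lemma 4** (Convolution acts by translation). *If $g$ and $\tilde g=g+\chi_\mu/n$ both lie in $\mathcal A$, then $\|\sqrt{p_g*\mu}-\sqrt{p_{\tilde g}}\|_2^2\le Cr_n$.*

*Proof.* Let $y=nv\in\mathcal Y$. In the integral for $\phi_g(y-x)$, move the endpoints from $\zeta_\pm(v-x/n)$ to $\zeta_\pm(v)$. They move horizontally by $O(1/n)$. By (5), the integrand along the way is $O(e^{n\alpha-n(I(v)+\ln2)/2})$.

With the endpoints fixed, averaging over $x\sim\mu$ replaces $e^{\zeta x}$ by $e^{\chi_\mu(\zeta)}$ and gives exactly $\phi_{\tilde g}(y)$. Thus
$$|(\phi_g*\mu)(y)-\phi_{\tilde g}(y)|\le Cn^{-1}e^{n\alpha-n(I(v)+\ln2)/2}.$$
By (8), $\phi_{\tilde g}(y)\ge cn^{-1/2}e^{-n(I(v)+\alpha)}$. When we square the first bound and divide by the second, the rate function cancels:
$$\big(\sqrt{\phi_g*\mu}-\sqrt{\phi_{\tilde g}}\big)^2\le\frac{(\phi_g*\mu-\phi_{\tilde g})^2}{\phi_{\tilde g}}\le Cn^{-3/2}e^{3\alpha n}\,2^{-n}\quad\text{on }\mathcal Y.\tag{11}$$
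As $I(v_0)<\ln2$, the integral over $\mathcal Y$ is at most $Cr_n$. The same bound holds on $\mathcal Y^c$ by (10). Normalization costs a constant factor, because both masses are bounded below. ∎

*c) A nearly invariant law for $g$.* The map $\psi(\zeta)=\tanh(\theta\zeta/4)$ sends $\Omega$ conformally onto the unit disc. For a bounded real sequence $\mathbf u$, put
$$g_{\mathbf u}=a\sum_{j\ge1}j^2u_j\psi^j.$$
Since $\max_K|\psi|<1$, we can fix $a>0$ so that $g_{\mathbf u}\in\mathcal A$ whenever $\|\mathbf u\|_\infty\le2$.

**Lemma 5** (Hiding all cumulants). *Let $0\le\varepsilon\le1$ and $\lambda=\varepsilon an/4$. Let $U_1,U_2,\dots$ be i.i.d. with density proportional to $e^{-\lambda|u|}$ on $[-1,1]$. For each $\mu$ there is a sequence $\mathbf h$ with $\|\mathbf h\|_\infty\le1$ such that*
$$g_{\mathbf U}+\chi_\mu/n=g_{\mathbf U+\mathbf h},\qquad\Delta_\varepsilon(\mathbf U,\mathbf U+\mathbf h)\le Cn^{-1}e^{-c\varepsilon n}.$$

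*Proof.* Expand $\chi_\mu=\sum_{j\ge1}c_j\psi^j$. The coefficients are real, so for $r<1$,
$$c_jr^j=\frac1\pi\int_0^{2\pi}\operatorname{Im}\chi_\mu\big(\psi^{-1}(re^{it})\big)\sin(jt)\,dt.$$
The bound $|\operatorname{Im}\chi_\mu|<\pi/2$ gives $|c_j|\le2$. Take $h_j=c_j/(anj^2)$. Then $\|\mathbf h\|_1\le4/(an)\le1$ and $\lambda\|\mathbf h\|_1\le\varepsilon$.

Where the densities of $U_j$ and $U_j+h_j$ are both positive, their ratio lies within $e^{\pm\lambda|h_j|}$. Each law gives the set where the other vanishes a mass of at most
$$|h_j|\,\frac{e^\varepsilon\lambda}{2(e^\lambda-1)}\le2|h_j|e^{-\lambda/2},$$
with the fraction read as a limit at $\lambda=0$. Multiplying the ratios and adding the masses gives $\Delta_\varepsilon\le2\|\mathbf h\|_1e^{-\lambda/2}$ on cylinder sets. The bound extends to all measurable sets by approximation. ∎

The last ingredient compares a shuffled sample with an i.i.d. one.

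**Lemma 6** (Shuffled versus i.i.d.). *Let $p_1,\dots,p_k$ be densities with average $\bar p$, and put $B^2=\frac1k\sum_i(p_i/\bar p-1)^2$. Suppose that $\int e^{B^2/\beta^2}\bar p\le2$. Let $\mathbb P$ be the law of independent draws from $p_1,\dots,p_k$, listed in uniformly random order. Then, for $0\le\varepsilon\le1$ and with absolute constants,*
$$\Delta_\varepsilon(\mathbb P,\bar p^{\otimes k})\le C\beta^2e^{-c\varepsilon/\beta^2}.$$

This is also proved in the Appendix. Algorithm 1 assembles the mask.

> **Algorithm 1: Drawing the mask**
>
> **Input:** $d,\kappa,R,\eta,\varepsilon$.
> 1. Draw $\mathbf U$ as in Lemma 5, with privacy parameter $\varepsilon/4$. Set $g=g_{\mathbf U}$.
> 2. Draw $y_1,\dots,y_d$ independently from $p_g$.
> 3. Set $D_i=\kappa^{y_i/\theta-R/2}$.
> 4. Return $\mathbf M=\mathbf\Pi\operatorname{diag}(D_1,\dots,D_d)$, with $\mathbf\Pi$ a uniform signed permutation.

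*Proof of Theorem 2.* The pad consists of $k$ draws as in steps 1 and 2. Fix a rescaled input $\mathbf x$ with empirical law $\mu$, and condition on $g$.

Let $p_i$ be the density $p_g(\cdot-x_i)$ conditioned on $\mathcal Y$. By (10), the view is within total variation $Ckr_n$ of the shuffled law $\mathbb P$ of Lemma 6. For the same reason, $\bar p^{\otimes k}$ is within $Ckr_n$ of $(p_g*\mu)^{\otimes k}$. By Lemma 4, the latter is within $C\sqrt{kr_n}$ of $p_{g+\chi_\mu/n}^{\otimes k}$. All three errors are $O(e^{-cn})$ by (6).

By (9), on $\mathcal Y$ we have
$$B(nv)\le C\big(|v-v_g|+n^{-1/2}\big),\qquad\bar p(nv)\le Cn^{-1/2}e^{-cn(v-v_g)^2}.$$
So Lemma 6 applies with $\beta^2=C/n$. Use it with parameter $\varepsilon/4$, combine the errors by (1), and average over $g$:
$$\Delta_{\varepsilon/4}\big(V(\mathbf x),\ \mathbb E\,p_{g_{\mathbf U+\mathbf h}}^{\otimes k}\big)\le Cn^{-1}e^{-c\varepsilon n}.$$
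By Lemma 5 and post-processing, the same bound holds between $\mathbb E\,p_{g_{\mathbf U+\mathbf h}}^{\otimes k}$ and $\mathbb E\,p_{g_{\mathbf U}}^{\otimes k}$.

The last law does not depend on $\mathbf x$. Any two views are therefore joined by four comparisons with parameter $\varepsilon/4$. Inequality (1) and $n=2\theta R$ complete the proof. ∎

**Corollary 1** (Optimal distortion). *Let $k\ge3$, $0\le\varepsilon\le1$ and $0<\delta\le\frac14$. Put $R_1=\varepsilon^{-1}\ln(1+\varepsilon/\delta)$, read as $1/\delta$ at $\varepsilon=0$. The infimum $\Lambda^*$ of the distortions of $(\varepsilon,\delta)$-private masks satisfies*
$$\log_\kappa\Lambda^*=\Theta(\ln k+R_1),$$
*with absolute constants. If $k\to\infty$, $\delta\to0$ and $R_1=o(\ln k)$, then*
$$\Lambda^*=k^{(1/2+o(1))\,b}.$$

*Proof.* We use Lemma 1 throughout. Since $1/\delta\le R_1e^{\varepsilon R_1}$, Theorem 2 shows that width $\max\{(1+\eta)\log_4k,\ C_\eta R_1\}$ suffices.

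Conversely, Theorem 1(a) and $\delta\le\frac14$ force $R\ge\frac12$. It then gives $1/\delta\le3Re^{\varepsilon R}\le(e^{4\varepsilon R}-1)/\varepsilon$, so $R\ge R_1/4$. Theorem 1(b) gives $R\ge c\ln k$ for large $k$, and $R\ge(1-o(1))\log_4k$ when $\delta\to0$. Finally, $\kappa^{\log_4k}=k^{b/2}$. ∎

**Proposition 1** (Dependence and shuffling are both needed). *Suppose that an $(\varepsilon,\delta)$-private pad of width $R$ has independent coordinates, or remains private when $\mathbf x+\mathbf W$ is released in order. Then $\delta\ge1-(1+e^\varepsilon)e^{-k/(2R^2)}$.*

*Proof.* In the first case, distinguish $\mathbf 0$ from $\mathbf 1$ by comparing the sum of the view with $\mathbb E\sum_iW_i+k/2$. By Hoeffding's inequality, each error probability is at most $e^{-k/(2R^2)}$.

In the second case, center the pad in $[-R/2,R/2]$ and draw a uniform sign vector $\mathbf u$. Distinguish the inputs $(\mathbf 1\pm\mathbf u)/2$ by the sign of
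$$\langle\mathbf u,\mathbf x+\mathbf W-\tfrac12\mathbf 1\rangle=\pm k/2+\langle\mathbf u,\mathbf W\rangle.$$
Hoeffding's inequality over $\mathbf u$ gives the same error bounds on average. In both cases the privacy inequality for the test event gives the claim. ∎

## VI. INSTANTIATION AND DISCUSSION

*a) Orthogonal masks on padded cores.* The gains remove energy from the core. If that energy is spread over spare coordinates, below the threshold, the whole map becomes an isometry.

Pad the core with zeros to length $N$. An *orthogonal scheme* consists of a public threshold $\tau>0$ and a random key $(\mathbf H,\iota)$, where $\mathbf H\in O(N)$ and $\iota:[d]\to[N]$ is injective. The scheme *succeeds* on $\mathbf z$ if both of the following hold:

1. The support of $\mathrm{soft}_\tau(\mathbf H\mathbf z)$ is $\iota(\operatorname{supp}\mathbf z)$.
2. For each $i\in\operatorname{supp}\mathbf z$, we have $(\mathbf H\mathbf z)_{\iota(i)}=H_{\iota(i),i}\,z_i$.

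On success, the key holder recovers $\mathbf z$ exactly, one coordinate at a time. The *failure probability* $\gamma$ is the supremum over $\mathbf z\in\Sigma$ of the probability of not succeeding. Every orthogonal mask reveals $\|\mathbf z\|_2$, so here privacy is required between cores of equal norm.

**Theorem 3** (An orthogonal mask that conceals and preserves). *Fix $b,\eta>0$. Let $N$ be sufficiently large, with $k\ge2$ and $N\ge\max(2d,\,k^{1+b+\eta})$. For every $\varepsilon\in[0,1]$ there is an orthogonal scheme with $\gamma\le1/N$ that is $(\varepsilon,\delta)$-private with*
$$\delta\le\frac{CN^{-c\varepsilon}}{\ln N}.$$
*The constants depend only on $b$ and $\eta$.*

*Proof.* Put $\tau_0=3\kappa\sqrt{k\ln N/N}$, $\tau=2\tau_0$ and $\Lambda=1/(4\tau_0)$. Let $\bar k=N^{1/(1+b+\eta)}\ge k$. For large $N$ we have $\Lambda^2\ge\bar k^{\,b+\eta/2}$, and hence
$$\log_\kappa\Lambda\ge\Big(1+\frac\eta{2b}\Big)\log_4\bar k.$$
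Theorem 2 and Lemma 1 give a mask $\mathbf M$ of distortion $\Lambda$ with the stated privacy.

Independently, let $\mathbf O$ be a uniformly random $(N-d)\times d$ matrix with orthonormal columns. The map
$$\mathbf z\mapsto\big(\mathbf M\mathbf z,\ \mathbf O(\mathbf I-\mathbf M^\top\mathbf M)^{1/2}\mathbf z\big)$$
is an isometry from $\mathbb R^d$ into $\mathbb R^N$. Complete it to $\mathbf H\in O(N)$, and let $\iota$ be the permutation underlying $\mathbf M$.

Given $\mathbf M$, the second block is uniform on the sphere of radius $(\|\mathbf z\|^2-\|\mathbf M\mathbf z\|^2)^{1/2}$. So $\mathbf H\mathbf z$ is a post-processing of $(\mathbf M\mathbf z,\|\mathbf z\|)$, which proves privacy.

That radius is at most $\kappa\sqrt k$. A coordinate of a uniform unit vector in dimension at least $N/2$ exceeds $t$ in modulus with probability at most $2e^{-Nt^2/4}$. Hence all entries of the second block are at most $\tau_0$ in modulus, except with probability $2N^{-5/4}\le1/N$. The nonzero entries of the first block are at least $4\tau_0$ in modulus. So the scheme succeeds. ∎

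This is consistent with the algebraic statement of [1, Thm. 1], which demands commutation on every input. It shows that the privacy conclusion drawn there fails once inputs are sparse and padded, and unmasking may rescale coordinates.

*b) Noisy cores.* Suppose the observed core is $\mathbf z+\sigma\mathbf w$ with $\mathbf w$ standard Gaussian. Fill the padding with secret Gaussian noise of the same variance, kept as part of the key. The provider then sees $\mathbf H\mathbf z+\sigma\mathbf w'$, where $\mathbf w'$ is standard Gaussian and independent of $\mathbf H$. The privacy guarantee for $\mathbf z$ therefore still holds.

If $\sigma\le\kappa\sqrt{k/N}$, then $\|\sigma\mathbf w'\|_\infty\le\tau_0$ except with probability $1/N$, and the same entries survive thresholding. The provider thus removes dense noise whose total energy is as large as that of the core. The key holder subtracts the known contribution of the padding and obtains the observed entries on the support exactly.

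*c) A concrete reading.* For magnitudes within a factor $2$, the critical distortion is $\sqrt k$ and the critical dimension is $k^2$. For a factor $4$ they are $k$ and $k^3$. Each further bit of dynamic range multiplies the critical dimension by $k$.

### A. Optimality: a lower bound matching in the dimension

**Proposition 2.** *Fix $b,\eta>0$ and $\varepsilon\ge0$. If $N\le k^{1+b-\eta}$, every $(\varepsilon,\delta)$-private orthogonal scheme satisfies*
$$\delta+2(1+e^\varepsilon)\gamma\ge\eta/b-o(1)\qquad(k\to\infty).$$

*Proof.* Write $\delta'$ for the left side. Since $N\ge k$, we have $\eta\le b$, so we may assume $\gamma<1$. Consider positive cores supported on $[k]$, and put $D_i=|H_{\iota(i),i}|$.

Let $\mathcal E$ be the event of success on the core whose $k$ nonzero entries equal $1$. On $\mathcal E$, the definition of success and conservation of the norm give
$$\tau<D_i\le1\quad(i\le k),\qquad\sum_{i\le k}(1-D_i^2)\le N\tau^2.\tag{12}$$
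Define $W_i=\log_\kappa D_i$ on $\mathcal E$, and $\mathbf W=\mathbf 0$ otherwise. This is a pad of width $R=\log_\kappa(1/\tau)$.

For the core $(\kappa^{x_i})_{i\le k}$, the log-magnitudes of the entries above $\tau$ form $V(\mathbf x)$ with probability at least $1-2\gamma$. Every such core has the same norm as some constant core in $\Sigma$. So $\mathbf W$ satisfies the weaker hypothesis of Theorem 1(b) with $\delta'$ in place of $\delta$.

Put $A=\max(4,\pi/\ln\kappa)$. Suppose first that $N\tau^2\ge k/(2A)$. Then
$$R\ln4\le b^{-1}\ln(2AN/k)\le(1-\eta/b)\ln k+O(1),$$
and Theorem 1(b) gives the claim.

Suppose instead that $N\tau^2<k/(2A)$. On $\mathcal E$ we have $|e^{i\pi W_j}-1|\le A(1-D_j^2)$, as one checks separately for $D_j^2\ge\frac12$ and $D_j^2<\frac12$. By (12), $|T_{\mathbf W}(i\pi)|\ge k/2$. This also holds off $\mathcal E$. So $Q_{\mathbf W}(0)\ge k/4$ always, and (4) gives $\delta'\ge1-4e^\varepsilon/k$. ∎

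*a) Scope.* The results concern one thresholding step under a fresh key. They do not give a masked implementation of an entire iterative decomposition, and a reused key reveals ratios between inputs. The constants in Theorem 2 are not optimized, so we make no claim about moderate $k$. Proposition 2 uses the requirement that the surviving values can be unmasked exactly.

## VII. VALIDATION

We report no experiments, but the constant in Lemma 2 can be checked in closed form. For an integer $R\ge1$, let $y$ contain $\binom{2R}{2j}$ copies of $j$ for $0\le j\le R$. Then $k=4^R/2$ and
$$T_y(\zeta)=\tfrac12\big[(1+e^{\zeta/2})^{2R}+(1-e^{\zeta/2})^{2R}\big].$$
It follows that $|T_y(s+i\pi)|^2\le(1+e^s)^{2R}\le2T_y(2s)$. So $Q_y\le2$ everywhere, and the two sides of (2) differ by at most $\ln4$ for every $R$.

The construction uses a smoothed version of this binomial profile. There the same constant appears as the factor $2^{-n}=4^{-\theta R}$ in (11).

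## VIII. EXTENSIONS

*a) Group thresholding.* Suppose the core consists of equal-sized blocks, $k$ of them nonzero with norms in $[1,\kappa]$. Give each block a gain from Algorithm 1 and an independent uniform orthogonal transformation, then permute the blocks. The output can be simulated from the multiset of scaled block norms. Theorem 2 therefore also gives private masks that preserve the block support.

*b) Below the threshold.* At fixed $\varepsilon$, Theorem 1 gives $\delta\ge1-R/\log_4k-o(1)$. We do not know the optimal $\delta$ when $R/\log_4k$ tends to a limit in $(0,1)$.

*c) Other mask classes.* We have not determined the critical dimension for unpadded orthogonal masks, or for schemes that preserve the support while perturbing the surviving values. For block-term models, a natural next question is how ill-conditioned a rank-preserving mask $\mathbf Z\mapsto\mathbf A\mathbf Z\mathbf B$ must be to hide $k$ singular values.

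## IX. CONCLUSION

A support-preserving mask can conceal an entire sparse core at polynomial cost. For $k$ entries with $b$ bits of dynamic range, the critical distortion is $k^{b/2}$, and the critical dimension of a padded orthogonal mask is $k^{1+b}$. Both exponents follow from the additive threshold: shuffled noise of width $R$ hides up to $4^{(1+o(1))R}$ numbers from the unit interval.

## REFERENCES

[1] A. Faes and M. Amir Haeri, "Private Coupled Descent: Dimension-free privacy for vertical federated learning by privatizing the coupling variable," preprint.

[2] D. Nguyen Duy and R. Nikzad-Langerodi, "P3LS: Partial least squares under privacy preservation," *Journal of Process Control*, vol. 138, 103229, 2024.

[3] D. Chai *et al.*, "Practical lossless federated singular vector decomposition over billion-scale data," in *Proc. ACM SIGKDD*, 2022.

[4] A. Bednarz, N. Bean, and M. Roughan, "Hiccups on the road to privacy-preserving linear programming," in *Proc. ACM WPES*, 2009.

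[5] J. Dreier and F. Kerschbaum, "Practical privacy-preserving multiparty linear programming based on problem transformation," in *Proc. IEEE PASSAT*, 2011.

[6] P. Laud and A. Pankova, "New attacks against transformation-based privacy-preserving linear programming," Cryptology ePrint Archive, 2013/355.

[7] J. Kim and H. T. Lee, "Shuffling is not enough: Breaking permutation-based model confidentiality in hybrid FHE inference," Cryptology ePrint Archive, 2026/1527.

[8] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," in *Proc. AISTATS*, 2020.

[9] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," in *Proc. COLT*, 2022.

[10] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[11] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy against statistical matching: Inter-user correlation," arXiv:1805.01296, 2018.

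[12] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[14] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," in *Proc. ACM STOC*, 2017.

[15] H. E. Daniels, "Saddlepoint approximations in statistics," *Annals of Mathematical Statistics*, vol. 25, pp. 631–650, 1954.

[16] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

[17] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Mathematica*, vol. 7, pp. 36–44, 1938.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## APPENDIX

*a) Proof of Lemma 3.* By Cauchy's estimates, the first three derivatives of $g$ are $O(\alpha)$ on $J+i[-\pi,\pi]$. The function $f''$ has a positive minimum on $J$, and $f'(J)$ contains $[-v_0,v_0]$ in its interior. For small $\alpha$, this gives the bounds on $f_g''$ and $v_g$, and the unique root $s_g(v)$. Both $I_g(v)$ and $I(v)$ are maxima over $J$, of functions that differ by at most $\alpha$. Hence $|I_g-I|\le\alpha$.

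Write $s_*=s_g(v)$. In (7), take the path that runs horizontally from $\zeta_-(v)$ to $s_*-i\pi$, vertically to $s_*+i\pi$, and horizontally to $\zeta_+(v)$. For $s\in J$ and $|\omega|\le\pi$,
$$\operatorname{Re}f(s+i\omega)-f(s)=\tfrac12\ln\Big(1-\frac{\sin^2(\omega/4)}{\cosh^2(s/4)}\Big)\le-c_0\omega^2,\tag{13}$$
where $c_0>0$ does not depend on $\alpha$.

*Horizontal segments.* One end of each segment minimizes the convex function (5). Its maximum on the segment is therefore at the other end, $s_*\pm i\pi$. By (13) and $|g|\le\alpha$, on these segments
$$\operatorname{Re}\big(f_g(\zeta)-\zeta v\big)\le-I_g(v)-c_0\pi^2+2\alpha.$$
For small $\alpha$, they contribute $O(e^{-nI_g(v)-cn})$.

*Vertical segment.* Its contribution is
$$\frac{e^{-nI_g(v)}}{2\pi}\int_{-\pi}^{\pi}e^{nE(\omega)}\,d\omega,\qquad E(\omega)=f_g(s_*+i\omega)-f_g(s_*)-i\omega v.$$
Since $g'(s_*)$ is real, $\operatorname{Re}g(s_*+i\omega)-g(s_*)=O(\alpha\omega^2)$. So $\operatorname{Re}E(\omega)\le-c_0\omega^2/2$ for small $\alpha$. Taylor's theorem gives $E(\omega)=-f_g''(s_*)\omega^2/2+O(|\omega|^3)$. Using $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, we obtain
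$$\big|e^{nE(\omega)}-e^{-nf_g''(s_*)\omega^2/2}\big|\le Cn|\omega|^3e^{-cn\omega^2}.$$
The right side has integral $O(1/n)$. The Gaussian term has integral $(2\pi/(nf_g''(s_*)))^{1/2}+O(e^{-cn})$ over $[-\pi,\pi]$. This proves (8). ∎

*b) Proof of Lemma 6.* Put $a_i=p_i/\bar p-1$. Then $\sum_ia_i(y)=0$ for every $y$ with $\bar p(y)>0$, and $\int a_i\bar p=0$. With $\rho$ a uniform permutation, the likelihood ratio of $\mathbb P$ against $\bar p^{\otimes k}$ is
$$L=\sum_{S\subseteq[k]}L_S,\qquad L_S=\mathbb E_\rho\prod_{j\in S}a_{\rho(j)}(y_j).$$
Here $L_\emptyset=1$, and $L_S=0$ when $|S|=1$. Each $L_S$ has mean zero in each of its variables. Norms and probabilities involving $L$ are taken under $\bar p^{\otimes k}$.

*A pointwise bound.* Let $e_\ell$ denote the elementary symmetric polynomial of degree $\ell$. Take $\mathbf u\in\mathbb R^k$ with $\sum u_i=0$ and $\sum u_i^2=k$. For complex $w$, the arithmetic–geometric mean inequality gives $\prod_i|1+wu_i|^2\le(1+|w|^2)^k$. Cauchy's estimate on the circle $|w|^2=\ell/k$ then gives
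$$|e_\ell(\mathbf u)|\le(ek/\ell)^{\ell/2}\le e^{\ell/2}\tbinom k\ell^{1/2}.$$
For $|S|=\ell$, the term $L_S$ is a symmetric multilinear form in the vectors $(a_i(y_j))_{i\le k}$, $j\in S$. On the diagonal this form equals $e_\ell(\mathbf u)/\binom k\ell$. Banach's theorem, applied on the space of vectors with zero sum, yields
$$|L_S|\le e^{\ell/2}\tbinom k\ell^{-1/2}\prod_{j\in S}B(y_j).\tag{14}$$

*Moments.* Let $G$ be standard Gaussian. The hypothesis on $B$ implies $\mathbb EB^m\le(C_0\beta)^m\,\mathbb E|G|^m$ for all $m\ge2$, with $C_0$ absolute. Let $\xi$ be independent of $G$, equal to $2$ with probability $\frac13$ and to $-1$ otherwise. Then $X=C_0\beta|G|\xi$ has mean zero, and $\mathbb EX^m\ge\mathbb EB^m$ for every integer $m\ge2$.

For even $q$, expand $\mathbb E(\sum_{|S|=\ell}L_S)^q$. A term vanishes if some index belongs to exactly one of its $q$ sets. Bound the other terms by (14) and compare moments. With independent copies $X_j$ of $X$,
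$$\Big\|\sum_{|S|=\ell}L_S\Big\|_q\le e^{\ell/2}\tbinom k\ell^{-1/2}\,\|e_\ell(X_1,\dots,X_k)\|_q.$$
The function $e_\ell^q$ is convex in each variable. Its expectation therefore does not decrease when each $\xi_j$, which is centered and lies in $[-2,2]$, is replaced by a fair $\pm2$. After this replacement the $X_j$ are Gaussian with standard deviation $2C_0\beta$. Hypercontractivity bounds the right side by $(C_1q\beta^2)^{\ell/2}$, where $C_1=4eC_0^2$. Summing over $\ell\ge2$,
$$\|L-1\|_q\le2C_1q\beta^2\qquad\text{whenever }C_1q\beta^2\le\tfrac14.\tag{15}$$

*From moments to privacy.* We may assume $C_1\beta^2\le\frac18$, since otherwise the lemma is trivial for large $C$. For $\varepsilon\le1$, both $(L-e^\varepsilon)_+$ and $(1-e^\varepsilon L)_+$ are at most $|L-1|\,\mathbf 1\{|L-1|>\varepsilon/2\}$.

Let $q$ be the largest even integer not exceeding $\varepsilon/(4eC_1\beta^2)$. By (15) and Markov's inequality, $\Pr[|L-1|>\varepsilon/2]\le e^{-q}$. This also holds trivially when $q=0$. Cauchy–Schwarz, together with (15) at exponent $2$, gives
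$$\Delta_\varepsilon(\mathbb P,\bar p^{\otimes k})\le4C_1\beta^2e^{-q/2}\le C\beta^2e^{-c\varepsilon/\beta^2}.\qquad∎$$
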